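# The Local Query Complexity of Learning a Quantum Channel in Diamond Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every quantum channel $\Phi$, how many queries are needed to learn the channels in an $O(\varepsilon)$-neighbourhood of $\Phi$ to diamond distance $\varepsilon$. For input dimension $d_A$, output dimension $d_B$ and Choi rank at most $r$, the answer is $\Theta\big(d_Ad_Br/\varepsilon+d_A\kappa(\Phi)/\varepsilon^2\big)$, with universal constants. Here $\kappa(\Phi)$ is an explicit fidelity computed from a Stinespring isometry of $\Phi$. For $d_A\le d_B$ it is determined, up to constants, by the maximal Rényi-$\frac12$ output entropy of the complementary channel. The lower bound applies to all coherent algorithms, even those that know $\Phi$. The upper bound is attained by one parallel algorithm that does not know $\Phi$.

## 1 Introduction

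The worst-case cost of learning a channel is now known. For input dimension $d_A$, output dimension $d_B$, Choi rank at most $r$ and diamond distance $\varepsilon$, it is

$$N=\begin{cases}\Theta(d_Ad_Br/\varepsilon)&\text{when } d_A=rd_B,\\ \Theta(d_Ad_Br/\varepsilon^2)&\text{when } d_A<rd_B.\end{cases}\tag{1}$$

The upper bounds are proved in [2, 3, 4, 5] and the lower bounds in [1, 3, 4, 6, 7].

Oufkir and Girardi [1] obtain the two rates from two ensembles, each lying within $O(\varepsilon)$ of one known channel, its *centre*. The first centre is a partial trace. The second is a channel designed to have a nearly flat Choi spectrum. We ask what happens when the centre is prescribed: *how hard is the hardest ensemble around an arbitrary channel $\Phi$?*

Our main result (Theorem 8) gives the answer for all channels and all dimensions:

$$N=\Theta\left(\frac{d_Ad_Br}{\varepsilon}+\frac{d_A\,\kappa(\Phi)}{\varepsilon^2}\right).\tag{2}$$

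The *sensitivity* $\kappa(\Phi)\in[0,d_Br]$ is defined in (7). In most cases it reduces to an effective rank of the complementary channel $\Phi^c$, namely $r_{1/2}(\Phi):=\max_\rho\big(\operatorname{Tr}\sqrt{\Phi^c(\rho)}\big)^2$. Indeed (Proposition 9),

$$\kappa(\Phi)=\begin{cases}\Theta\big(d_B\,r_{1/2}(\Phi)\big)&\text{when } d_B \text{ does not divide } d_A,\\ \Theta\Big(d_B\big(\sqrt{r_{1/2}(\Phi)}-1\big)^2\Big)&\text{when } d_A=d_B.\end{cases}\tag{3}$$

Thus each channel has its own crossover between the two rates, at $\varepsilon\approx\kappa(\Phi)/(d_Br)$. For example, a $d$-dimensional gate with depolarising noise of strength $p$ costs $\Theta(d^4/\varepsilon+p\,d^4/\varepsilon^2)$ queries, whereas (1) only gives $O(d^4/\varepsilon^2)$. Maximising (2) over $\Phi$ returns (1). Instance-dependent rates are familiar in distribution learning [9] and quantum state certification [10]. We are not aware of an earlier one for channel tomography.

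The proof has two parts.

For the lower bound, we perturb a Stinespring isometry of $\Phi$ at random, orthogonally to its range, as in [1]. An arbitrary centre has many scales, so we replace the packing argument by an integration by parts of van Trees type [13] (see [14] for a recent use in tomography). We differentiate only along directions with $W^\dagger\dot W=0$, where information is known to grow linearly in the number of queries [11, 12]. A small random input rotation makes these directions available. It is a local counterpart of the Haar-random mask of [7], which would leave the neighbourhood of $\Phi$.

For the upper bound, we estimate the isometry with errors of order $1/N$ inside its range and $1/\sqrt N$ outside. Chen and Oufkir [7] prove such a splitting in Frobenius norm near the boundary $d_A=rd_B$, by refining the covariant estimator of [15]. We need it in operator norm and in all dimensions. We obtain it from a measurement whose outcome density is the square of Hua's Poisson kernel [17]. Related amplitudes of the form $\det p(W^\dagger V)$ are used in [16] to prove worst-case bounds.

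The rest of this section fixes the definitions. Section 2 proves a general lower bound, Section 3 constructs the algorithm, and Section 4 deduces (2). The proofs of the technical statements are in the appendices.

### 1.1 Notation

We assume $d_B\ge2$ and $d_A/d_B\le r\le d_Ad_B$, and we write

$$d:=d_A,\qquad D:=rd_B.$$

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Matrix spaces carry the real inner product $\langle X,X'\rangle:=\operatorname{Re}\operatorname{Tr}X^\dagger X'$, and "standard Gaussian" refers to this inner product. We write $\mathbb E_p\,\xi:=(\mathbb E|\xi|^p)^{1/p}$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Identity tensor factors are omitted.

For $X,Y\ge0$ let $F(X,Y):=\|\sqrt X\sqrt Y\|_1$. We use the following standard facts (see [19]).

- $F$ is symmetric, and it is monotone and subadditive in each argument.
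- $F$ does not decrease under channels, and $F(X,Y)^2\le\operatorname{Tr}X\operatorname{Tr}Y$.
- $F(X,Y)$ depends on $Y$ only through its compression to the support of $X$.
- Writing $\chi_E,\psi_E$ for the marginals of two bipartite vectors,

$$2F(X,Y)=\inf_{T>0}\big(\operatorname{Tr}XT^{-1}+\operatorname{Tr}YT\big),\qquad F(\chi_E,\psi_E)=\big\|\operatorname{Tr}_E|\chi\rangle\langle\psi|\big\|_1.\tag{4}$$

### 1.2 Quantum channels and their perturbations

Let $\mathcal C$ be the set of channels from $A$ to $B$ of Choi rank at most $r$. For $X,X':A\to BE$, put $\Phi_{X,X'}:=\operatorname{Tr}_E[X\,\cdot\,X'^\dagger]$ and $\Phi_X:=\Phi_{X,X}$. Every $\Phi\in\mathcal C$ equals $\Phi_V$ for an isometry $V$ with $\dim E=r$. Its complementary channel is $\Phi^c:=\operatorname{Tr}_B[V\cdot V^\dagger]$.

The diamond norm of a map $\mathcal M$ is the supremum of $\|\mathcal M(|\phi\rangle\langle\psi|)\|_1$ over unit vectors $\phi,\psi$ on $A$ and a reference system. For every $T>0$ on $E$,

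$$\|\Phi_{X,X'}\|_\diamond\le\|T^{1/2}X\|\,\|T^{-1/2}X'\|.\tag{5}$$

Given a centre $\Phi=\Phi_V$, define

$$P:=\mathbb 1-VV^\dagger,\qquad \mathcal X:=\{X:A\to BE\mid X=PX\},\qquad L(X):=\Phi_{X,V}+\Phi_{V,X}.$$

Let $W$ be another isometry, and put $Z=V^\dagger W$ and $\Delta=W-V=PW-V(\mathbb 1-Z)$. Then $\Phi_W-\Phi=L(\Delta)+\Phi_\Delta$ and $\Delta^\dagger\Delta=2-Z-Z^\dagger$. Hence

$$\|\Phi_W-\Phi-L(PW)\|_\diamond\le4\,\|\mathbb 1-V^\dagger W\|.\tag{6}$$

### 1.3 The sensitivity of a channel

We define

$$\kappa(\Phi):=\max_{\rho,\omega}\;F\Big(\Phi^c(\rho),\ \operatorname{Tr}_B\big[P(\mathbb 1+d\,\omega)P\big]\Big)^2,\tag{7}$$

where $\rho$ ranges over states on $A$ and $\omega$ over states on $BE$. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Let $\Phi,\Psi\in\mathcal C$.*

(a) *$\kappa(\Phi)$ does not depend on the dilation. It is at most $D$, and it vanishes if $D=d$.*

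(b) *$\kappa(\Phi)=\inf_{T}\|T^{-1/2}V\|^2\big(\operatorname{Tr}[PT]+d\|PTP\|\big)$, where $T>0$ acts on $E$.*

(c) *$\kappa(\Psi)\le2\kappa(\Phi)+54D\|\Psi-\Phi\|_\diamond$.*

(d) *$\big|\sqrt{\kappa(\Phi)}-\sqrt{d_B\,r_{1/2}(\Phi)}\big|\le\sqrt d$.*

(e) *$\kappa(\Phi)\ge d\,\|PJV\|^2$ for every contraction $J$ on $B$.*

**Lemma 2.** *Let $\Phi\in\mathcal C$.*

(a) *If $G$ is standard Gaussian in $\mathcal X$, then $\mathbb E_8\|G\|\lesssim\sqrt D$ and $\mathbb E_8\|L(G)\|_\diamond\lesssim\sqrt{\kappa(\Phi)}$.*

(b) *If the law of a bounded random $X\in\mathcal X$ is invariant under the unitaries of $\operatorname{ran}P$, then $\mathbb E\|L(X)\|_\diamond\lesssim\sqrt{\kappa(\Phi)/D}\;\mathbb E\|X\|$.*

### 1.4 The coherent query model and local complexity

As in [1], a *coherent* algorithm may apply arbitrary channels, with arbitrary quantum memory, between its queries. It ends with a measurement. A *parallel* algorithm applies all its queries at once to an entangled input.

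Let $N(\Phi,\varepsilon,\varrho)$ be the least number of queries of a coherent algorithm with the following property. For every $\Psi\in\mathcal C$ with $\|\Psi-\Phi\|_\diamond\le\varrho$, the algorithm queries $\Psi$ and, with probability at least $2/3$, outputs a channel within $\varepsilon$ of $\Psi$. The algorithm may depend on $\Phi$.

We will use the usual median trick: $O(\log(1/\delta))$ repetitions give error $3\varepsilon$ with probability at least $1-\delta$.

## 2 A general lower bound around a centre

**Theorem 3 (General lower bound).** *There is a universal constant $K_0\ge1$ such that, for all $\Phi\in\mathcal C$ and $\varepsilon>0$ with $\kappa(\Phi)\ge K_0D\varepsilon$,*

$$N(\Phi,\varepsilon,K_0\varepsilon)\gtrsim\frac{d\,\kappa(\Phi)}{\varepsilon^2}.$$

The following lemma takes the place of a packing. It says that weakly correlated perturbations produce distant channels. Its proof is in Appendix B.

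**Lemma 4.** *There is a universal $c_0>0$ with the following property. Let $G$ and $G'$ each be standard Gaussian in $\mathcal X$, with any joint law. Suppose that some projector $\Pi$ on $A$ of rank at least $d/2$ satisfies*

$$\big|\mathbb E\,\langle\Xi,G\Pi\rangle\langle\Xi',G'\rangle\big|\le c_0\|\Xi\|_2\|\Xi'\|_2\qquad\text{for all }\Xi,\Xi'\in\mathcal X.$$

*Then $\mathbb E_2\|L(G)-L(G')\|_\diamond\ge c_0\sqrt{\kappa(\Phi)}$.*

*Proof of Theorem 3.* Write $\kappa=\kappa(\Phi)$. Let $\theta\in(0,1/2)$ be a constant to be fixed at the end. Until then, no hidden constant depends on $\theta$. Put

$$K_0=\theta^{-3},\qquad t=\frac{\varepsilon}{\theta\sqrt\kappa},\qquad\tau=\frac{\sqrt d\,t^2}{\theta}.$$

The hypothesis gives $t^2D\le\theta\varepsilon$.

**The ensemble.** Let $G$ be standard Gaussian in $\mathcal X$, and let $H$ be an independent standard Gaussian Hermitian operator on $A$. Define

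$$X=tG,\qquad\zeta=X^\dagger X+i\tau H,\qquad R=(\mathbb 1+\zeta)^{-1},\qquad W=\big(V(\mathbb 1-\zeta)+2X\big)R.$$

Since $\zeta+\zeta^\dagger=2X^\dagger X\ge0$, we have $\|R\|\le1$ and

$$(\mathbb 1-\zeta)^\dagger(\mathbb 1-\zeta)+4X^\dagger X=(\mathbb 1+\zeta)^\dagger(\mathbb 1+\zeta).$$

Thus $W$ is an isometry and $\Phi_W\in\mathcal C$. Moreover, $\mathbb 1-V^\dagger W=2\zeta R$ and $2X-PW=PW\zeta$. By (6), $\|\Phi_W-\Phi-2tL(G)\|_\diamond\le10\|\zeta\|$.

Lemma 2(a) and the standard bound $\mathbb E_4\|H\|\lesssim\sqrt d$ give $\mathbb E_4\|\zeta\|\lesssim t^2D+\tau\sqrt d\lesssim\varepsilon$. Therefore

$$\mathbb E_4\|\Phi_W-\Phi-2tL(G)\|_\diamond\lesssim\varepsilon,\qquad\mathbb E_4\|\Phi_W-\Phi\|_\diamond\lesssim\varepsilon/\theta.\tag{8}$$

In particular, $\Phi_W$ lies within $K_0\varepsilon$ of $\Phi$ except with probability $O(\theta^8)$.

**What a learner achieves.** Take an optimal algorithm, apply the median trick, and round the output to a finite $\varepsilon$-net. The new algorithm has finitely many outcomes and makes

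$$n\lesssim N(\Phi,\varepsilon,K_0\varepsilon)\log(1/\theta)$$

queries. On the ball of radius $K_0\varepsilon$, its error exceeds $4\varepsilon$ with probability at most $\theta^4$.

Let $Y$ be its outcome on $\Phi_W$. Given $Y$, draw $(G',H')$ independently from the posterior law of $(G,H)$, and let $W'$ be the corresponding isometry. Then $(G',H',Y)$ has the same law as $(G,H,Y)$. Hence $\|\Phi_W-\Phi_{W'}\|_\diamond\le8\varepsilon$ outside an event of probability $O(\theta^4)$.

By Hölder's inequality and the second bound in (8), $\mathbb E_2\|\Phi_W-\Phi_{W'}\|_\diamond\lesssim\varepsilon$. The first bound in (8) now yields

$$\mathbb E_2\|L(G)-L(G')\|_\diamond\lesssim\varepsilon/t=\theta\sqrt\kappa.\tag{9}$$

**What $n$ queries reveal.** Fix $\Xi\in\mathcal X$. Let a dot denote the derivative along the divergence-free vector field

$$\dot G=\Xi,\qquad\dot H=-i\,\frac{t^2}{\tau}\big(G^\dagger\Xi-\Xi^\dagger G\big).$$

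Then $\dot\zeta=2X^\dagger\dot X$. Differentiating $W(\mathbb 1+\zeta)=V(\mathbb 1-\zeta)+2X$ gives

$$\dot W=2\big(\dot X-(V+W)X^\dagger\dot X\big)R.$$

From $V+W=2(V+X)R$ we obtain three identities:

$$W^\dagger(V+W)=2R^\dagger,\qquad(V+W)^\dagger(V+W)=2R+2R^\dagger,$$
$$W^\dagger\dot X=(V+W)^\dagger\dot X=2R^\dagger X^\dagger\dot X.$$

Substituting them, we find

$$W^\dagger\dot W=0,\qquad\dot W^\dagger\dot W=4t^2R^\dagger\Xi^\dagger\Xi R.\tag{10}$$

Purify the algorithm, so that each query applies $W$ and each intermediate operation is an isometry. Let $\psi$ be the final vector, and let $\rho_k$ be the reduced state entering the $k$-th query.

The vector $\dot\psi$ is a sum of $n$ terms, the $k$-th having $\dot W$ in place of $W$ at query $k$. In the inner product of terms $k<l$, everything after query $l$ cancels and leaves a factor $W^\dagger\dot W=0$. The terms are therefore orthogonal, and (10) gives

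$$\mathbb E\|\dot\psi\|^2=4t^2\operatorname{Tr}[\Xi\sigma\Xi^\dagger],\qquad\sigma:=\sum_{k=1}^n\mathbb E\big[R\rho_kR^\dagger\big].$$

The operator $\sigma\ge0$ does not depend on $\Xi$ and has trace at most $n$. Its spectral projector $\Pi$ for $[0,2n/d]$ thus has rank at least $d/2$. For $\Xi=\Xi\Pi$, using also $\mathbb E\,GG^\dagger=2dP$, we get

$$\mathbb E_2\|\dot\psi\|\le3t\sqrt{n/d}\,\|\Xi\|_2,\qquad\mathbb E_2\|\dot H\|_2\le\frac{2\sqrt{2d}\,t^2}{\tau}\|\Xi\|_2\le3\theta\|\Xi\|_2.\tag{11}$$

Let $\{M_y\}$ be the final POVM, and put

$$h(Y)=\mathbb E\big[\langle\Xi,G\rangle\mid Y\big],\qquad\hat h=\sum_yh(y)M_y,\qquad g=\langle\psi|\hat h|\psi\rangle=\mathbb E[h(Y)\mid G,H].$$

Since $\hat h^2\le\sum_yh(y)^2M_y$, we have $\mathbb E|\dot g|\le2\,\mathbb E_2\|\dot\psi\|\;\mathbb E_2h(Y)$. The function $g$ is smooth and bounded, with polynomially bounded gradient. Gaussian integration by parts gives

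$$\mathbb E\,\dot g=\mathbb E\Big[g\,\big(\langle\Xi,G\rangle+\langle\dot H,H\rangle\big)\Big]=\mathbb E\,h(Y)^2+\mathbb E\big[h(Y)\langle\dot H,H\rangle\big].$$

As $\dot H$ depends only on $G$, we have $\mathbb E_2\langle\dot H,H\rangle=\mathbb E_2\|\dot H\|_2$. Cauchy–Schwarz and (11) yield

$$\mathbb E_2\,h(Y)\le\big(6t\sqrt{n/d}+3\theta\big)\|\Xi\|_2\qquad\text{whenever }\Xi=\Xi\Pi.\tag{12}$$

**Conclusion.** Suppose that $n\le\theta^2d/t^2$. By conditional independence, (12) and Jensen's inequality, all $\Xi,\Xi'\in\mathcal X$ satisfy

$$\big|\mathbb E\,\langle\Xi,G\Pi\rangle\langle\Xi',G'\rangle\big|=\Big|\mathbb E\Big[\mathbb E[\langle\Xi\Pi,G\rangle\mid Y]\;\mathbb E[\langle\Xi',G\rangle\mid Y]\Big]\Big|\le9\theta\|\Xi\|_2\|\Xi'\|_2.$$

For a small enough universal $\theta$, Lemma 4 contradicts (9). Hence $n>\theta^2d/t^2=\theta^4d\kappa/\varepsilon^2$. ∎

## 3 A matching upper bound

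We first learn an isometry $V:\mathbb C^d\to\mathbb C^D$. Let $dW$ be the Haar probability measure on such isometries. For $s\in(0,1)$, consider the probability measure

$$d\mu_V(W)\propto\big|\det(\mathbb 1-sV^\dagger W)\big|^{-4D}\,dW.$$

**Lemma 5.**

(a) *There is a parallel algorithm that queries $V$ and outputs a sample of $\mu_V$ multiplied by a uniformly random phase. Its number $n$ of queries is drawn in advance, and $\mathbb E\,n\le2dD/(1-s)$.*

(b) *If $W\sim\mu_V$, then $\mathbb E\|\mathbb 1-V^\dagger W\|\le137(1-s)$.*

*Proof.* (a) Expand $f(Z)=\det(\mathbb 1-sZ)^{-2D}=\sum_nf_n(Z)$ into homogeneous polynomials. The series converges uniformly for $\|Z\|\le1$. Put $w_n=\int|f_n(W^\dagger V)|^2dW$, which does not depend on $V$, and draw $n$ with probability proportional to $w_n$.

By phase invariance, the functions $f_n(W^\dagger V)$ are orthogonal in $L^2(dW)$. Also,

$$\sum_nnf_n(Z)=2D\operatorname{Tr}\big[sZ(\mathbb 1-sZ)^{-1}\big]f(Z).$$

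Integrating this identity against $\bar f$ shows that $\mathbb E\,n\le2dD/(1-s)$.

By Schur–Weyl duality, $V^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes\mathbb 1$, where $\lambda$ runs over partitions of $n$ with at most $d$ rows. Here $V_\lambda$ is an isometry into the irreducible representation $\lambda$ of $\mathrm U(D)$, whose dimension we call $D_\lambda$. Since $f_n$ is invariant under conjugation, it is a combination of Schur polynomials:

$$f_n(W^\dagger V)=\sqrt{w_n}\sum_\lambda c_\lambda\operatorname{Tr}[W_\lambda^\dagger V_\lambda].$$

Write $|\cdot\rangle\!\rangle$ for vectorisation. By Schur orthogonality, the vectors $\bigoplus_\lambda D_\lambda^{1/2}|W_\lambda\rangle\!\rangle$ resolve the identity with respect to $dW$, and so define a POVM. Their overlaps with

$$|v\rangle=\bigoplus_\lambda c_\lambda D_\lambda^{-1/2}|V_\lambda\rangle\!\rangle$$

are $f_n(W^\dagger V)/\sqrt{w_n}$. In particular, $v$ is a unit vector. It is prepared by applying $V^{\otimes n}$ to $\bigoplus_\lambda c_\lambda D_\lambda^{-1/2}|\mathbb 1_\lambda\rangle\!\rangle$, with a fixed unit vector in each multiplicity space.

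Measure $v$ with this POVM. After averaging over $n$, the outcome density is proportional to

$$\sum_n|f_n(W^\dagger V)|^2=\frac1{2\pi}\int_0^{2\pi}|f(e^{i\varphi}W^\dagger V)|^2\,d\varphi,$$

as required.

(b) We use the Möbius change of variables behind Hua's kernel [17], and derive it for completeness. Write $W=UV$ with $U\in\mathrm U(D)$, and put $Z=V^\dagger UV$. Consider the flow

$$\frac{dU}{du}=U\,a(U),\qquad a(U)=U^\dagger VV^\dagger-VV^\dagger U=-a(U)^\dagger.$$

An orthonormal basis $\{e_j\}$ of the anti-Hermitian matrices satisfies $\sum_je_j^\dagger e_j=D\mathbb 1$. The divergence of the flow with respect to Haar measure is therefore

$$\sum_j\big\langle e_j,\,-e_jU^\dagger VV^\dagger-VV^\dagger Ue_j\big\rangle=-2D\operatorname{Re}\operatorname{Tr}Z.$$

Along the flow $dZ/du=\mathbb 1-Z^2$, so

$$Z_u=(\sinh u+Z_0\cosh u)(\cosh u+Z_0\sinh u)^{-1}.$$

By Liouville's formula, the Jacobian at time $u$ is $|\det(\cosh u+Z_0\sinh u)|^{-2D}$.

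Take $\tanh u=s$ and $M=\mathbb 1+sZ_0$. Then $\mathbb 1-sZ_u=(1-s^2)M^{-1}$. Thus, under $\mu_V$, the matrix $\mathbb 1-sV^\dagger W$ has the law of $(1-s^2)M^{-1}$, where $U_0$ has density proportional to $|\det M|^{2D}$.

Fix a unit vector $x\in\mathbb C^d$, and let $M_x$ be the compression of $M$ to $x^\perp$. Haar measure is invariant under multiplying the column $Z_0x$ by a phase $z$. After this multiplication, $\det M$ is an affine function of $z$ with constant term $\det M_x$. Cramer's rule and Jensen's inequality give

$$\mathbb E\big|\langle x|M^{-1}|x\rangle\big|^{2D}=\frac{\int|\det M_x|^{2D}\,dU_0}{\int|\det M|^{2D}\,dU_0}\le1.$$

Let $\mathcal N$ be a $1/8$-net of the unit sphere with $|\mathcal N|\le17^{2d}$. The operator norm is at most twice the numerical radius, so $\|M^{-1}\|\le4\max_{x\in\mathcal N}|\langle x|M^{-1}|x\rangle|$. Hence $\mathbb E\|M^{-1}\|\le4\cdot17^{d/D}\le68$. Finally,

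$$\mathbb E\|\mathbb 1-V^\dagger W\|\le68(1-s^2)+(1-s)\le137(1-s).\qquad∎$$

To pass to channels we use the random Stinespring superchannel [8, Theorem 1]. It is a fixed procedure that converts $n$ parallel queries to any $\Phi_V\in\mathcal C$ exactly into $n$ parallel queries to $U_EV$. Here $\dim E=r$, and $U_E$ is a single Haar-random unitary on $E$.

**Theorem 6.** *For every $N\ge1$ there is a parallel algorithm with at most $N$ queries, depending only on $d_A,d_B,r,N$, with the following property. For every $\Phi\in\mathcal C$, with probability at least $9/10$, its output $\hat\Phi\in\mathcal C$ satisfies*

$$\|\hat\Phi-\Phi\|_\diamond\lesssim\sqrt{\frac{d\,\kappa(\Phi)}{N}}+\frac{dD}{N}.$$

*Proof.* The claim is trivial if $N\le40dD$. Otherwise take $1-s=40dD/N$. Run the algorithm of Lemma 5 on the random dilation and output $\Phi_W$, which is unaffected by the random phase.

Condition on the dilation and call it $V$. Under $\mu_V$, the law of $PW$ is invariant under the unitaries of $\operatorname{ran}P$. Moreover, $\|PW\|^2\le\|W-V\|^2\le2\|\mathbb 1-V^\dagger W\|$. By (6), Lemma 2(b) and Lemma 5(b),

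$$\mathbb E\|\Phi_W-\Phi\|_\diamond\lesssim\sqrt{\frac{\kappa(\Phi)(1-s)}{D}}+(1-s).$$

By Markov's inequality, the error exceeds $20$ times its mean with probability at most $1/20$. Likewise, $n>N$ with probability at most $1/20$. In that case we make no queries and output any channel in $\mathcal C$. ∎

## 4 The local query complexity

Theorem 3 does not apply to centres of small sensitivity. The next lemma, proved in Appendix C, allows us to move such a centre slightly.

**Lemma 7.** *Let $D>d$ and $0<\eta\le1/68$. For every $\Phi\in\mathcal C$ there is $\Phi'\in\mathcal C$ with $\|\Phi'-\Phi\|_\diamond\le108\eta$ and $\kappa(\Phi')\ge\eta D$.*

We can now prove (2).

> **Theorem 8 (Local query complexity of channel learning).** *There are universal constants $K,\varepsilon_0>0$ such that the following holds. Let $d_B\ge2$ and $d_A/d_B\le r\le d_Ad_B$. For every $\Phi\in\mathcal C$ and every $\varepsilon\in(0,\varepsilon_0]$,*
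>
> $$N(\Phi,\varepsilon,K\varepsilon)\asymp\frac{d_Ad_Br}{\varepsilon}+\frac{d_A\,\kappa(\Phi)}{\varepsilon^2}.$$
>
> *The upper bound is attained by the algorithm of Theorem 6.*

*Proof.* Take $K\ge109K_0$ large and $\varepsilon_0\le1/K$ small. By Lemma 1(c), every $\Psi\in\mathcal C$ within $K\varepsilon$ of $\Phi$ has $\kappa(\Psi)\lesssim\kappa(\Phi)+D\varepsilon$. Theorem 6 then gives the upper bound. For the lower bound we distinguish two cases.

**Case $d_A<rd_B$.** If $\kappa(\Phi)\ge K_0D\varepsilon$, the second term dominates and Theorem 3 applies. Otherwise the first term dominates up to a constant. Take $\Phi'$ from Lemma 7 with $\eta=K_0\varepsilon$. The ball of radius $K_0\varepsilon$ around $\Phi'$ lies in the ball of radius $K\varepsilon$ around $\Phi$. Theorem 3 for $\Phi'$ gives $N(\Phi,\varepsilon,K\varepsilon)\gtrsim dD/\varepsilon$.

**Case $d_A=rd_B$.** Here $\kappa=0$. Any two members of $\mathcal C$ differ by an input unitary, so $N(\Phi,\varepsilon,K\varepsilon)$ has the same value $N_0$ for all $\Phi$.

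To learn an arbitrary member of $\mathcal C$, first locate it within $K\varepsilon$ by Theorem 6. Then apply the median trick to the local algorithm for that centre. This gives error $3\varepsilon$ with probability at least $2/3$, using at most $C\big(d^2/(K\varepsilon)+N_0\big)$ queries, where $C$ does not depend on $K$.

For small $\varepsilon$, every coherent algorithm for this task needs $\Omega(d^2/\varepsilon)$ queries ([3, Theorem 1.2]; see also [7, Corollary 1.3]). For $K$ large enough, it follows that $N_0\gtrsim d^2/\varepsilon$. ∎

The next proposition, proved in Appendix D, evaluates $\kappa$. It covers all channels with $d_A\le d_B$, among others.

**Proposition 9.**

(a) *If $d_B$ does not divide $d_A$, or if $r_{1/2}(\Phi)\ge2d_A/d_B$, then $\kappa(\Phi)\asymp d_B\,r_{1/2}(\Phi)$.*

(b) *If $d_A=d_B=d$, then $\kappa(\Phi)\asymp d\big(\sqrt{r_{1/2}(\Phi)}-1\big)^2$.*

We give three applications of Theorem 8.

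**Pauli noise.** Let $\Phi=\sum_ip_iU_i\cdot U_i^\dagger$, where the $U_i$ are Hilbert–Schmidt orthogonal unitaries. Every $\Phi^c(\rho)$ has diagonal $(p_i)$, and $\Phi^c(\mathbb 1/d)$ is diagonal. Hence $r_{1/2}(\Phi)=(\sum_i\sqrt{p_i})^2$, and

$$N(\Phi,\varepsilon,K\varepsilon)\asymp\frac{d^2r}{\varepsilon}+\frac{d^2}{\varepsilon^2}\Big(\sum_i\sqrt{p_i}-1\Big)^2.$$

Only the centre is assumed to have this form. The second term is of order $pd^4/\varepsilon^2$ for depolarising noise of strength $p$. It is of order $pd^2/\varepsilon^2$ for a single error of probability $p\le1/2$.

**States.** For $d_A=1$, the local sample complexity of trace-norm tomography around a state $\rho$ is $\Theta\big(d_Br/\varepsilon+d_B(\operatorname{Tr}\sqrt\rho)^2/\varepsilon^2\big)$.

**The worst case.** Whenever $d_A<rd_B$, Lemma 7 with $\eta=1/68$ provides a channel with $\kappa\asymp D$. This recovers the second line of (1), including the case $rd_B=d_A+1$ settled in [7]. The full worst-case cost is therefore already incurred on a single ball of radius $O(\varepsilon)$.

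## 5 Conclusion

We have determined the cost of learning in diamond distance around every channel, up to universal constants. The rank bound $r$ governs only the $1/\varepsilon$ term, while the $1/\varepsilon^2$ term is governed by the sensitivity of the centre. At no centre do sequential queries, or knowledge of the centre, save more than a constant factor over one fixed parallel strategy.

We have not optimised the constants or studied the gate complexity of that strategy. It would also be interesting to find the analogue of (2) for incoherent algorithms, and for algorithms with access to the inverse of a dilation.

## A Proof of Lemma 1

(a) Every dilation arises from a minimal one by enlarging $E$, and $\Phi^c(\rho)$ remains supported on the minimal environment. Compress the second argument in (7) to that environment. The result is the corresponding operator for the minimal dilation, with $\omega$ replaced by its subnormalised compression. By monotonicity, the maximum is unchanged.

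For $\dim E=r$, the second argument has trace at most $(D-d)+d$, so $\kappa\le D$. If $D=d$, then $P=0$.

(b) By (4),

$$2\sqrt\kappa=\max_{\rho,\omega}\inf_{T>0}\Big(\operatorname{Tr}[\rho V^\dagger T^{-1}V]+\operatorname{Tr}[PT]+d\operatorname{Tr}[\omega PTP]\Big).$$

The bracket is convex in $T$ and affine in $(\rho,\omega)$. Exchange the maximum and the infimum by Sion's theorem, and then optimise over the scale of $T$.

(c) By the continuity theorem of [18], $\Phi$ and $\Psi$ have dilations $V,V'$ on a common environment with $\|V-V'\|^2\le\|\Phi-\Psi\|_\diamond$. Each dilation uses at most $r$ dimensions of this environment, so we may assume that it has dimension at most $2r$.

By (4), the fidelity in (7) equals $\|\operatorname{Tr}_E[P|\chi\rangle\langle\psi|V^\dagger]\|_1$, where $\psi$ purifies $\rho$ and $\chi$ purifies $\mathbb 1+d\omega$. We have $\|\chi\|^2\le3D$ and $\|P-P'\|\le2\|V-V'\|$. Thus

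$$\sqrt{\kappa(\Psi)}\le\sqrt{\kappa(\Phi)}+3\sqrt{3D}\,\|V-V'\|,$$

and squaring gives the claim.

(d) Let $\sigma=\Phi^c(\rho)$, so that $F(\sigma,d_B\mathbb 1)=\sqrt{d_B}\operatorname{Tr}\sqrt\sigma$. The second argument $\Omega$ in (7) satisfies

$$\Omega\le d_B\mathbb 1+d\operatorname{Tr}_B[P\omega P],\qquad d_B\mathbb 1\le\Omega+\Phi^c(\mathbb 1).$$

Both added terms have trace at most $d$. Apply monotonicity and subadditivity of $F$.

(e) For unit vectors $a\in A$ and $e\in\operatorname{ran}P$, (4) gives

$$|\langle e|JV|a\rangle|\le F\big(\Phi^c(|a\rangle\langle a|),\operatorname{Tr}_B|e\rangle\langle e|\big).$$

Take $\rho=|a\rangle\langle a|$ and $\omega=|e\rangle\langle e|$ in (7). ∎

## B Proofs of Lemmas 2 and 4

We use one standard estimate. Let $\Gamma$ be a centred Gaussian matrix with $k$ columns. Suppose that $\mathbb E\|\Gamma x\|^2\le a^2$ and $\mathbb E|\langle y|\Gamma|x\rangle|^2\le b^2$ for all unit vectors $x,y$. Then

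$$\mathbb E_8\|\Gamma\|\lesssim a+b\sqrt k.\tag{13}$$

Indeed, Gaussian concentration gives $\mathbb P(\|\Gamma x\|>a+ub)\le e^{-u^2/2}$, and one takes a union bound over a $1/2$-net of size at most $5^{2k}$.

### B.1 Proof of Lemma 2

For $T>0$ on $E$, put $q(T)=\operatorname{Tr}[PT]+d\|PTP\|$. Applying (13) with $a^2=2\operatorname{Tr}[PT]$, $b^2=2\|PTP\|$ and $k=d$ gives

$$\mathbb E_8\|T^{1/2}G\|\lesssim\sqrt{q(T)}.\tag{14}$$

(a) The first bound is the case $T=\mathbb 1$. The second follows from (5), (14) and Lemma 1(b).

(b) By (5) and Lemma 1(b), it suffices to show that $\mathbb E\|T^{1/2}X\|\lesssim\sqrt{q(T)/D}\;\mathbb E\|X\|$. If $D\le2d$, this follows from $\|T^{1/2}X\|\le\|PTP\|^{1/2}\|X\|$.

Let $D>2d$, and let $S$ be an independent Haar-random isometry from $A$ into $\operatorname{ran}P$. Then $X$ has the law of $S|X|$, and $G$ has the law of $S|G|$. By symmetry, $\mathbb E|G|=\gamma\mathbb 1$ for a scalar $\gamma$. Since $\|G\|_2^2\le\|G\|_1\|G\|$,

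$$\gamma d=\mathbb E\|G\|_1\ge\frac{(\mathbb E\|G\|_2)^2}{\mathbb E\|G\|}\gtrsim d\sqrt D.$$

Jensen's inequality gives $\gamma\,\mathbb E\|T^{1/2}S\|\le\mathbb E\|T^{1/2}G\|$. Together with (14), this proves the claim. ∎

### B.2 Proof of Lemma 4

We construct a real-linear functional $\Lambda_X$ on superoperators. It depends real-linearly on $X\in\mathcal X$, satisfies $\Lambda_X=\Lambda_{X\Pi}$, and obeys

$$\mathbb E\,\Lambda_G(L(G))\ge\sqrt\kappa,\qquad\mathbb E_2\|\Lambda_G\|_*\lesssim1.\tag{15}$$

Here $\kappa=\kappa(\Phi)$, and $\|\cdot\|_*$ is dual to the diamond norm.

**Construction.** Let $\rho,\omega$ attain (7), and put

$$\sigma=\Phi^c(\rho),\qquad Q=\operatorname{Tr}_BP,\qquad\nu=\operatorname{Tr}_B[P\omega P],\qquad m=\operatorname{rank}\Pi.$$

On a common reference system $A'$, let $\psi$, $\phi$ and $\chi$ purify $\rho$, $\Pi/m$ and $P\omega P$, respectively.

Fix an eigenbasis of $Q$. For $v\in A'BE$, let $[v]$ be its coefficient matrix, with rows indexed by $A'B$ and columns by $E$. Then $\operatorname{Tr}_E|v\rangle\langle w|=[v][w]^\dagger$ and $[v]^\dagger[v]=v_E^{\mathsf T}$. By trace-norm duality, there are contractions $J_1,J_2$ with

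$$\big\langle J_1,\,Q^{1/2}[V\psi]^\dagger\big\rangle=F(\sigma,Q),\qquad\big\langle J_2,\,[\chi][V\psi]^\dagger\big\rangle=F(\sigma,\nu).$$

With $Q^{-1/2}$ taken on the support of $Q$, define

$$\Lambda_X(\mathcal M)=\Big\langle[X\phi]Q^{-1/2}J_1,\ \mathcal M(|\phi\rangle\langle\psi|)\Big\rangle+\frac1{\sqrt m}\Big\langle J_2,\ \mathcal M\big(\Pi X^\dagger|\chi\rangle\langle\psi|\big)\Big\rangle.$$

**The mean.** The quantity $\Lambda_G(\Phi_{V,G})$ changes sign under $G\mapsto iG$, so its mean is zero. Next, $\mathbb E\,G\Pi G^\dagger=2mP$, and hence $\mathbb E\,[G\phi]^\dagger[G\phi]=2Q$. Therefore

$$\mathbb E\,\Lambda_G(L(G))=2F(\sigma,Q)+2\sqrt m\,F(\sigma,\nu)\ge F(\sigma,Q+d\nu)=\sqrt\kappa.$$

**The dual norm.** We have

$$\|\Lambda_G\|_*\le\|\Gamma\|+m^{-1/2}\|\Pi G^\dagger\chi\|,\qquad\Gamma:=[G\phi]Q^{-1/2}.$$

The second term has mean square at most $2$. For the first, note that $\mathbb E\|\Gamma x\|^2\le2$ for unit $x$. We split the columns of $\Gamma$ into two groups and apply (13) to each.

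- *Eigenvalues of $Q$ at least $d_B/2$.* There are $k\le r\le d\,d_B$ such columns. The covariance of $G\phi$ is at most $2/m$, so we may take $b^2=4/(md_B)$. Then $b^2k\le8$.
- *Eigenvalues of $Q$ below $d_B/2$.* Since $d_B\mathbb 1-Q=\Phi^c(\mathbb 1)\ge0$ has trace $d$, there are $k\le2d/d_B\le d$ such columns. In the Schmidt basis of $\phi$, the vector $\Gamma x$ consists of $m$ independent, identically distributed blocks. So we may take $b^2=2/m$, and $b^2k\le4$.

This proves (15).

**Separation.** Define a real-linear operator $\mathsf C$ on $\mathcal X$ by $\langle\Xi,\mathsf C\Xi'\rangle=\mathbb E\,\langle\Xi,G\Pi\rangle\langle\Xi',G'\rangle$. By hypothesis, $\mathsf C/c_0$ is a contraction, and hence a convex combination of orthogonal maps. It follows that $\mathbb E_2\|\Lambda_{\mathsf CG'}\|_*\le c_0\,\mathbb E_2\|\Lambda_G\|_*$.

The form $(X,X')\mapsto\Lambda_X(L(X'))$ is bilinear, so its expectation depends only on the cross-covariance. By Cauchy–Schwarz and Lemma 2(a),

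$$\mathbb E\,\Lambda_G(L(G'))=\mathbb E\,\Lambda_{\mathsf CG'}(L(G'))\lesssim c_0\sqrt\kappa.$$

For $c_0$ small, (15) therefore gives

$$\tfrac12\sqrt\kappa\le\mathbb E\,\Lambda_G\big(L(G)-L(G')\big)\lesssim\mathbb E_2\|L(G)-L(G')\|_\diamond.$$

Decreasing $c_0$ if necessary completes the proof. ∎

## C Proof of Lemma 7

We may assume $\kappa(\Phi)<\eta D$, since otherwise $\Phi'=\Phi$ works. Put $\alpha=D-d=\operatorname{rank}P$.

**Freeing part of the environment.** By Lemma 1(b), there is $T>0$ with $\|T^{-1/2}V\|=1$ and $\operatorname{Tr}[PT]+d\|PTP\|\le\eta D$. Since $\|PTP\|\ge\operatorname{Tr}[PT]/\alpha$, we get $\operatorname{Tr}[PT]\le\eta\alpha$.

Split $E=E_0\oplus E_1$ into the spectral subspaces $T>2\eta$ and $T\le2\eta$, with projectors $\Pi_0,\Pi_1$. Let $r_1=\dim E_1$. Then $\operatorname{Tr}[P\Pi_0]\le\alpha/2$ and $\Pi_1\le2\eta T^{-1}$, so

$$d_Br_1\ge\alpha/2>0,\qquad\|\Pi_1V\|^2\le2\eta.$$

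In the polar decomposition $\Pi_0V=V_0M$, the operator $V_0$ is an isometry into $BE_0$, and $\|\mathbb 1-M\|\le2\eta$. As $\Phi=\Phi_{V_0M}+\Phi_{\Pi_1V}$, we obtain $\|\Phi-\Phi_{V_0}\|_\diamond\le6\eta$.

Let $p=34\eta\le1/2$. For a partial isometry $S:A\to BE_1$, define

$$V'=V_0\sqrt{\mathbb 1-pS^\dagger S}+\sqrt p\,S,\qquad\Phi'=\Phi_{V'}\in\mathcal C.$$

The same estimate gives $\|\Phi'-\Phi_{V_0}\|_\diamond\le3p$, so $\|\Phi'-\Phi\|_\diamond\le108\eta$. It remains to choose $S$.

**Case $\alpha<16d$.** Fix a unit vector $a\in A$. Since $d_B\ge2$, some unit vector $b\in B$ satisfies $\langle b|\Phi_{V_0}(|a\rangle\langle a|)|b\rangle\le1/2$. Take a unit vector $e\in b\otimes E_1$, and put $S=|e\rangle\langle a|$ and $J=2|b\rangle\langle b|-\mathbb 1$.

The unit vector $e'=\sqrt{1-p}\,e-\sqrt p\,V_0a$ is orthogonal to the range of $V'$, and

$$\langle e'|JV'|a\rangle=\sqrt{p(1-p)}\,\big(1-\langle a|V_0^\dagger JV_0|a\rangle\big)\ge\sqrt{p/2}.$$

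By Lemma 1(e), $\kappa(\Phi')\ge17\eta d\ge\eta D$.

**Case $\alpha\ge16d$.** Let $k=\min\{d_B,r_1\}$. Choose $\lfloor r_1/k\rfloor\le d$ maximally entangled vectors of Schmidt rank $k$ in $BE_1$, with mutually orthogonal supports on $E_1$. Since $d_Br_1\ge d$, there is an isometry $S$ whose range contains them.

Their uniform mixture has a flat marginal on $E_1$ of rank at least $r_1/2$. So $r_{1/2}(\Phi_S)\ge r_1/2$, and Lemma 1(d) gives

$$\kappa(\Phi_S)\ge\big(\sqrt\alpha/2-\sqrt d\big)^2\ge\alpha/16\ge D/17.$$

Finally, $\mathbb 1-V'V'^\dagger\ge\Pi_1-SS^\dagger$, and the compression of $\Phi'^c(\rho)$ to $E_1$ is $p\,\Phi_S^c(\rho)$. By (7) and the monotonicity and compression properties of $F$, we conclude that $\kappa(\Phi')\ge p\,\kappa(\Phi_S)\ge\eta D$. ∎

## D Proof of Proposition 9

Write $\kappa=\kappa(\Phi)$ and $r_{1/2}=r_{1/2}(\Phi)$.

(a) Since $\Phi^c(\mathbb 1/d)\le(d_B/d)\mathbb 1$, we always have $d\le d_Br_{1/2}$. Lemma 1(d) thus gives $\kappa\le4d_Br_{1/2}$. It also gives the lower bound when $r_{1/2}\ge2d/d_B$ or $\kappa\ge d/4$.

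It remains to show that $\kappa<d/4$ forces $d_B$ to divide $d$. In that case, by Lemma 1(e), every unitary $J$ on $B$ satisfies

$$\|JVV^\dagger J^\dagger-VV^\dagger\|=\max\big\{\|PJV\|,\|PJ^\dagger V\|\big\}\le\sqrt{\kappa/d}<1/2.$$

Averaging over $J$ shows that $\mathbb 1_B\otimes\Phi^c(\mathbb 1)/d_B$ is at distance less than $1/2$ from a projector of rank $d$. It therefore has exactly $d$ eigenvalues above $1/2$. Their number is a multiple of $d_B$.

(b) The lower bound is Lemma 1(d). For the upper bound, put $y=4(\sqrt{r_{1/2}}-1)$. If an output of $\Phi^c$ has eigenvalues $q_0\ge q_1\ge\cdots$, then

$$\frac y4\ge\sum_i\sqrt{q_i}\,(1-\sqrt{q_i})\ge\frac14\sum_{i\ge1}\sqrt{q_i}.$$

Hence $\sum_{i\ge1}\sqrt{q_i}\le y$ and $1-q_0\le y^2$. In particular, every output has purity at least $1-2y^2$.

Let $\sigma=\Phi^c(\rho)$ and $\Omega=\operatorname{Tr}_B[P(\mathbb 1+d\omega)P]$ attain (7), and let $e$ be a top eigenvector of $\sigma$. For any output $\sigma'$, the purity bound for $(\sigma+\sigma')/2$ gives $\operatorname{Tr}\sigma\sigma'\ge1-4y^2$. Since $\sigma\le|e\rangle\langle e|+y^2\mathbb 1$, it follows that $\langle e|\sigma'|e\rangle\ge1-5y^2$.

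Thus $V_e:=\langle e|V$ satisfies $V_e^\dagger V_e\ge(1-5y^2)\mathbb 1$. Because $V_e$ is square, the same bound holds for $V_eV_e^\dagger$. This means that $\|P(\mathbb 1_B\otimes|e\rangle)\|^2\le5y^2$, so $\langle e|\Omega|e\rangle\le10dy^2$. We also have $\Omega\le2d\,\mathbb 1$. Dephasing in an eigenbasis of $\sigma$ yields

$$\sqrt\kappa=F(\sigma,\Omega)\le\sqrt{10d}\,y+\sqrt{2d}\,y\lesssim\sqrt d\,\big(\sqrt{r_{1/2}}-1\big).\qquad∎$$
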